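# Preprocessing in Stochastic Programming: Facet Generation with Polynomial Delay for Totally Unimodular Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wallace and Wets showed that the facets of the feasibility cone of an uncapacitated network are given by the directed cuts with both sides connected. We extend facet generation to every totally unimodular recourse matrix, with or without bounds on the variables. All facets are generated by a deterministic procedure, once each, with polynomial delay and in polynomial space. The procedure replaces pieces of the matrix by networks with at most five nodes, chosen so that no partial solution is ever discarded. We then allow a fixed number $k$ of arbitrary rows and $r$ of arbitrary columns. For nonnegative variables without upper bounds, and provided the negative of no added column lies in the cone, all $N$ facets are found in polynomial space and in time $N^{k+r+1}$ times a polynomial in the input size.

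*Subject classifications:* Programming: stochastic, induced constraints. Networks and matroids: generation of facets.

---

A plan that is fixed before supplies and demands are known must leave room for a feasible response afterwards. In a two-stage stochastic program the cost of that response is

$$Q(\beta)=\inf\{dy \mid Ey=\beta,\ l\le y\le u\},\qquad \beta=H_1b+H_2x,$$

where $x$ is the plan and $b$ is random. The response is feasible when $\beta$ lies in

$$\mathcal K=\{Ey\mid l\le y\le u\}.$$

For $l=0$ and $u=\infty$ this is the cone $\operatorname{pos}E$. Each facet $\pi\beta\le\pi_0$ of $\mathcal K$ gives an induced constraint $\pi H_2x\le\pi_0-\sup_b\pi H_1b$. Together with those from the affine hull of $\mathcal K$, these constraints yield relatively complete recourse. Since there may be exponentially many facets, the relevant question is how much work is spent on each.

Wallace and Wets [15, Theorem 12] treated the case where $E$ is the incidence matrix of a connected, uncapacitated network. They proved that a cut with all arcs in one direction gives a facet exactly when both of its sides are connected. They later treated capacitated networks [16]. The procedure in [15] also visits cuts that fail the test, and its running time is not bounded in terms of the number of facets.

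For graphs, efficient listing methods are now classical. See Read and Tarjan [10] for paths and cycles, and Tsukiyama et al. [14] and Provan and Shier [9] for cuts. Provan [8] lists the vertices of network and dual network polyhedra in time quadratic in their number. Beyond networks, the closest result is that of Elbassioni and Makino [4]. They use Seymour's decomposition to list the vertices of $\{y\ge0\mid Ay\ge \mathbf 1\}$ in incremental polynomial time when $A$ is a totally unimodular 0/1 matrix. The method of Bussieck and Lübbecke [2] for 0/1 polytopes does not settle our problem, because truncating a cone by a cube can create exponentially many new vertices. For general unbounded polyhedra, generating the vertices is NP-hard (Khachiyan et al. [7]).

This paper removes the network assumption. Our main result, Theorem 13, generates the facets of $\mathcal K$ with polynomial delay and in polynomial space for every totally unimodular $E$. We know of no earlier procedure with polynomial delay for this whole class. Section 1 treats the basic cases, Section 2 reduces the general case to them, and Section 3 gives the procedure. Section 4 adds a fixed number of side constraints and side variables, under the restrictions stated in the abstract, and obtains a polynomial bound on total time. The results are theoretical, and no computations are reported.

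We first fix some terminology. A procedure has *polynomial delay* if the time before its first output, between outputs, and after its last output is polynomial in the input size. To *list efficiently* means to list deterministically, without repetition, with polynomial delay and in polynomial working space.

A *family* is a finite indexed collection of nonzero vectors, with repetitions allowed. We write $\langle U\rangle$ for its span and $\Sigma U$ for its sum. The *lines* of a family are the one-dimensional spaces spanned by its members. A *circuit* is a minimal dependent subfamily. A family is *unimodular* if the dependency on each circuit can be scaled to have coefficients $\pm1$. Each of the following standard conditions is equivalent to this.

- **(U1)** The coordinates of the members, in a basis chosen among them, form a totally unimodular matrix.
- **(U2)** Every independent subfamily $J$ generates $\Lambda\cap\langle J\rangle$ as a group, where $\Lambda$ is the group generated by the family.

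A family is a *network family* if its members can be identified with the arcs of a directed graph so that its linear dependencies are the circulations. It is a *dual network family* if they are instead the tensions, $p(j)-p(i)$ on arc $(i,j)$, of a connected directed graph. Connectedness always ignores directions. A unimodular family is *basic* if it is of one of these two kinds or has at most ten lines. Both unimodularity and being basic are preserved by deleting, negating and duplicating members.

We use the following results; see Seymour [12], Schrijver [11, Chapters 19–21] and Truemper [13, Chapters 10–11].

- **(S1)** Unimodularity can be tested in polynomial time. A unimodular family with a graphic (cographic) matroid is a network (dual network) family. These cases can be recognized, and the graph found, in polynomial time.
- **(S2)** Let $Z$ be unimodular, with a 3-connected matroid that has more than ten elements and is neither graphic nor cographic. Then it has a minor $R_{12}$. The matroid $R_{12}$ has rank six and is the disjoint union of two six-element flats of rank four. This partition extends to a partition $(X,Y)$ of $Z$ with $\dim(\langle X\rangle\cap\langle Y\rangle)=2$.

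## 1. Facet Generation for Networks and Dual Networks

Let $E$ be totally unimodular, with $m$ columns. The bounds are rational or infinite. We assume $l_j<u_j$, since a fixed variable only translates $\mathcal K$. Pivoting brings $E$ to the form $[\mathrm{Id}\ \ E']$, up to zero rows and the order of the columns. Then $A=[-E'^{\top}\ \ \mathrm{Id}]$ is totally unimodular, and its kernel is the row space of $E$. Let $a_j$ be its columns. Form a list $\mathcal A$ containing $a_j$ whenever $u_j<\infty$, and $-a_j$ whenever $l_j>-\infty$.

**Proposition 1.** *The facets of $\mathcal K$ correspond one-to-one to the minimal dependent sublists of $\mathcal A$ with sum zero, other than the pairs $\{a_j,-a_j\}$. If $s\in\{0,\pm1\}^m$ records the signs used in the sublist and $\pi E=s$, the facet is*

$$\pi\beta\le\sum_{s_j=1}u_j-\sum_{s_j=-1}l_j .$$

*Proof.* For any $\pi$ put $s=\pi E$. The form $\pi\beta$ is bounded above on $\mathcal K$ exactly when $s_j>0$ implies $u_j<\infty$ and $s_j<0$ implies $l_j>-\infty$. The maximizing face then has dimension equal to the rank of the columns with $s_j=0$. It is therefore a facet exactly when $s$ is a nonzero vector of minimal support in the row space of $E$. Such vectors are the dependencies on minimal dependent sets of columns of $A$, and they scale to have entries $0,\pm1$. A facet determines $s$ up to a positive factor. ∎

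**Definition.** For $h\neq 0$, let $\operatorname{Sol}(U,h)$ be the set of independent subfamilies $I\subseteq U$ with $\Sigma I=h$. We call them *solutions*.

A zero member of $\mathcal A$ gives a facet by itself. Every other sublist in Proposition 1 consists of its first member $a$ and a solution for $h=-a$ among the later nonzero members, the opposite copy of $a$ being omitted. Conversely, each such solution gives a facet. It is therefore enough to list $\operatorname{Sol}(U,h)$ when $U\cup\{h\}$ is unimodular.

We shall cut $U$ along subspaces of dimension at most two.

**Definition.** A *port* $T$ is the empty family, a single vector, or three vectors that have sum zero and span a plane. Its *roots* are its members and their negatives. Suppose $Y\cup T$ is unimodular and $z$ is a root. A solution $I\in\operatorname{Sol}(Y,z)$ is *thin* if $\langle I\rangle\cap\langle T\rangle=\langle z\rangle$. The set of thin solutions is $\operatorname{Thin}(Y,z)$.

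The next two lemmas restate familiar properties of matroid sums for real vectors.

**Lemma 2.** *If $X\cup T$ is unimodular and $I\subseteq X\cup T$ is independent, then $\langle I\rangle\cap\langle T\rangle$ is spanned by members of $T$.*

*Proof.* Otherwise $T=\{t_1,t_2,t_3\}$, and the intersection is a line containing none of the three. Then $I\cup\{t_1\}$ is independent and spans $t_2$ and $t_3$, each with coefficient $\pm1$ on $t_1$. The relation $t_1+t_2+t_3=0$ would give $1\pm1\pm1=0$. ∎

**Lemma 3.** *Let $X\cup T$ and $Y\cup T$ be unimodular, with spans meeting in $\langle T\rangle$. Then $X\cup Y\cup T$ is unimodular. If a circuit meets both $Y$ and $X\cup T$, and its dependency is scaled to coefficients $\pm1$, then the terms from $Y$ add up to a root.*

*Proof.* Only circuits meeting both sides need attention. Let the two parts be $I\subseteq X\cup T$ and $J\subseteq Y$. Both are independent, and $\langle I\rangle\cap\langle J\rangle$ is a line in $\langle T\rangle$. Since $\dim\langle T\rangle\le2$, this line equals $\langle I\rangle\cap\langle T\rangle$ or $\langle J\rangle\cap\langle T\rangle$. By Lemma 2 it contains some $t\in T$. The dependency is the difference of the expansions of $t$ in $I$ and in $J$, and both have coefficients $0,\pm1$. ∎

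We turn to the cuts of Wallace and Wets. The branching below follows the pattern of [9, 14], and we claim no novelty for it. Let $F^*(v)$ be the set of nodes reachable from $v$, including $v$.

**Proposition 4.** *Let $D$ be a connected directed graph, $a$ a node and $B$ a nonempty set of nodes. One can list efficiently all node sets $S$ such that $a\in S$, $S\cap B=\emptyset$, no arc leaves $S$, and both $S$ and its complement are connected.*

*Proof.* Call the following procedure with $S_0=F^*(a)$.

```
procedure Cuts(S0, B: sets of nodes);
begin
  if S0 ∩ B = ∅ and B lies in one component of D − S0 then
    if some node v outside S0 ∪ B is adjacent to S0 then begin
      Cuts(S0 ∪ F*(v), B);
      Cuts(S0, B ∪ {v});
    end
    else output S0;
end;
```

In every call, $S_0$ is connected and no arc leaves it. The first test is clearly necessary for a set $S\supseteq S_0$ of the required kind to exist. It is also sufficient. Let $C$ be the component containing $B$, and let $S$ be the complement of $C$. The other components attach to $S_0$, so $S$ is connected. Every arc between $S$ and $C$ has an end in $S_0$, so none leaves $S$.

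The two recursive calls separate the sets containing $v$ from those avoiding it. If there is no such $v$, connectedness forces $S=S_0$. Thus every call that passes the test leads to an output, and the depth is at most the number of nodes. ∎

**Proposition 5.** *If $Y\cup T$ is basic and $z$ is a root, then $\operatorname{Sol}(Y,z)$ and $\operatorname{Thin}(Y,z)$ can be listed efficiently.*

*Proof.* The set $\operatorname{Sol}(Y,z)$ equals $\operatorname{Thin}(Y,z)$ for the port $\{z\}$, so we consider only thin solutions. After negating $T$ if necessary, $-z$ is a member $t_1$ of $T$.

If there are at most ten lines, try all subfamilies with at most ten members.

In a network family, the solutions are the directed paths from the head of $t_1$ to its tail. If $T$ has three members, they form a triangle, and a path is thin exactly when it avoids the third node. Delete that node, if there is one. Then extend paths one arc at a time, using only arcs after which the destination is still reachable through unused nodes [10].

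Now consider a dual network family, with graph $D$. The dependencies within an arc set $F$ form a space whose dimension is one less than the number of components of $D-F$. If $T=\{t_1\}$, then $I$ is a solution exactly when $I\cup\{t_1\}$ is a directed cut with both sides connected. Proposition 4 applies, with $a$ the head of $t_1$ and $B$ consisting of its tail.

If $T=\{t_1,t_2,t_3\}$, these arcs form a directed cut from a connected node set $\mathcal N_1$ to a connected node set $\mathcal N_2$. The equation $\Sigma I=z$ says that the indicator vector of $I\cup\{t_1\}$ is a tension. When it holds, the dependencies within $I\cup T$ have dimension

$$(|I|-\dim\langle I\rangle)+1+\dim(\langle I\rangle\cap\langle T\rangle).$$

This equals two exactly when $I$ is a thin solution. In that case $D-(I\cup T)$ has three components, so one of $\mathcal N_1,\mathcal N_2$ stays whole and the other splits in two.

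Suppose $\mathcal N_1$ stays whole, and give it potential 0. The head of $t_1$ has potential 1, and the heads of $t_2,t_3$ have potential 0. Hence $\mathcal N_2$ splits into a connected set $S$ containing the first head and a connected remainder containing the other two. The set $I$ consists of the arcs between these two parts, and all of them enter $S$. Conversely, each such split gives a thin solution. Proposition 4 lists these splits. The other case is the same, using $\mathcal N_1$, tails and reversed arcs. The two lists are disjoint. ∎

## 2. Matrix Reductions

We now find a basic piece of $U$ and replace it by a smaller one. Replacing pieces of Seymour's decomposition by small gadgets is an established idea; see Gurjar, Thierauf and Vishnoi [6] and Chandrasekaran, Chekuri and Zhu [3], who use it to count short circuits. What is needed here, in addition, is a replacement that respects signs and creates no spurious solutions. Appendix A shows the difficulty.

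We first check that a separation carries a port.

**Lemma 6.** *Let $(X,Y)$ partition a unimodular family $Z$, and put $\Pi=\langle X\rangle\cap\langle Y\rangle$. Suppose that either $\dim\Pi\le1$, or $\dim\Pi=2$, $|X|,|Y|\ge3$ and the matroid of $Z$ is 3-connected. Then one can find in polynomial time a port $T$ spanning $\Pi$ such that $Z\cup T$ is unimodular.*

*Proof.* The case $\Pi=0$ is trivial. Let $\Lambda$ be the lattice generated by $Z$. Call a line a *$Y$-line* if it equals $\langle K\rangle\cap\Pi$ for an independent $K\subseteq Y$, and define $X$-lines likewise. If $\dim\Pi=1$, let $T$ consist of a generator of $\Lambda\cap\Pi$.

Suppose $\dim\Pi=2$. We claim that there are at least three $Y$-lines. If not, choose a basis $e_1,e_2$ of $\Pi$ such that each $Y$-line is $\langle e_1\rangle$ or $\langle e_2\rangle$. No circuit of $Y\cup\{e_1,e_2\}$ contains both $e_1$ and $e_2$, for its part in $Y$ would give another $Y$-line. So $e_1$ and $e_2$ lie in different components of that matroid, and $Y$ splits into $Y_1,Y_2$ with

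$$\langle Y_1\cup\{e_1\}\rangle\cap\langle Y_2\cup\{e_2\}\rangle=0.$$

It follows that $\langle Y_i\rangle\cap\langle Z\setminus Y_i\rangle\subseteq\langle e_i\rangle$ for $i=1,2$. One of the $Y_i$ has at least two members, contrary to 3-connectivity. In the same way there are at least three $X$-lines.

Next take an $X$-line and a different $Y$-line, defined by $J\subseteq X$ and $K\subseteq Y$. Then $J\cup K$ is independent. By (U2), both components of any vector of $\Lambda\cap\Pi$ along these two lines belong to $\Lambda$. The primitive lattice vectors on the two lines therefore form a basis of $\Lambda\cap\Pi$.

Fix three $Y$-lines, and suppose that some $X$-line is not among them. Choose lattice coordinates in which its primitive vector is $(1,0)$. The three $Y$-lines then have primitive vectors $(\alpha_j,1)$ with integers $\alpha_1<\alpha_2<\alpha_3$. Any other $X$-line has a primitive vector $(p,q)$ with $q\ge1$ and $|p-q\alpha_j|\le1$ for all $j$. This forces $(p,q)=(\alpha_2,1)$, leaving only two $X$-lines, a contradiction. Hence the three lines are also $X$-lines, and any two of their primitive vectors form a lattice basis. With suitable signs they form a port $T$.

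In either dimension, let $J\subseteq X\cup T$ be independent. Choose an independent $K\subseteq Y$ with $\langle K\rangle\cap\Pi=\langle J\cap T\rangle$. Then $(J\setminus T)\cup K$ is independent. Write a vector of $\Lambda\cap\langle J\rangle$ as $w_1+w_2$, with $w_1\in\langle J\setminus T\rangle$ and $w_2\in\langle J\cap T\rangle$. By (U2), $w_1$ is an integer combination of $J\setminus T$. So $w_2\in\Lambda$, and $w_2$ is an integer combination of $J\cap T$. Thus $X\cup T$ is unimodular. By symmetry so is $Y\cup T$, and Lemma 3 applies.

To compute $T$, take a basis of $X$ and a basis of $Y$, and find $\dim\Pi$ circuits in their union with independent dependencies. By Lemma 3, their terms from $Y$ give $\dim\Pi$ independent roots. In dimension two, the remaining root is their sum or their difference, up to sign. Test both by (S1). ∎

For a port $T$ put $c(T)=1,2,6$ according as $\dim\langle T\rangle=0,1,2$.

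**Proposition 7.** *Let $Z$ be unimodular, not basic, and without parallel members. One can find in polynomial time a partition $(Z_1,Z_2)$ and a port $T$ spanning $\langle Z_1\rangle\cap\langle Z_2\rangle$, such that $Z\cup T$ is unimodular and each $Z_i$ has at least $c(T)$ members outside $\langle T\rangle$.*

*Proof.* By Lemma 6 it suffices to find the partition. Write $\Pi=\langle Z_1\rangle\cap\langle Z_2\rangle$. If the matroid is disconnected, take a partition with $\Pi=0$.

If it is connected but not 3-connected, take a partition with $\dim\Pi=1$ and at least two members on each side. At most one member lies in $\Pi$. If a side had exactly one member outside $\Pi$, that member would lie outside the span of all the others, contrary to connectedness.

Otherwise (S2) gives an $R_{12}$ minor, with flats $P_1,P_2$, obtained by contracting a set $C$ and deleting further members. Take any partition with $P_i\subseteq Z_i$ and $\dim\Pi=2$. Let $\rho$ be the quotient map by $\langle C\rangle$. Suppose $v_i\in\langle Z_i\rangle$ and $\rho v_1=\rho v_2$. Then $v_1-v_2=c_1+c_2$ with $c_i\in\langle C\cap Z_i\rangle$, so $v_1-c_1=v_2+c_2\in\Pi$. Hence

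$$\rho\Pi=\rho\langle Z_1\rangle\cap\rho\langle Z_2\rangle\supseteq\rho\langle P_1\rangle\cap\rho\langle P_2\rangle .$$

The last space has dimension two, so equality holds. Since $P_1$ and $P_2$ are disjoint flats of the minor, none of their twelve members lies in $\Pi$.

To find the partition, run through all disjoint pairs $P_1,P_2$ of size 1, then 2, then 6. For each pair minimize $\dim\Pi$ subject to $P_i\subseteq Z_i$, and check the conclusion. Each minimization is a submodular minimization and takes polynomial time. ∎

**Definition.** Let $U\cup\{h\}$ be unimodular. A *branch* is a pair $(Y,T)$, with $Y\subseteq U$ and $T$ a port, such that $U\cup\{h\}\cup T$ is unimodular and

$$\langle X\cup T\rangle\cap\langle Y\cup T\rangle=\langle T\rangle,\qquad\text{where } X=(U\setminus Y)\cup\{h\}.$$

It is *large* if $Y$ has at least $c(T)$ lines outside $\langle T\rangle$.

**Proposition 8.** *If $U\cup\{h\}$ is unimodular and not basic, a large branch $(Y,T)$ with $Y\cup T$ basic can be found in polynomial time.*

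*Proof.* Start from the branch $(U,\{h\})$. Given a branch $(Y,T)$ with $Y\cup T$ not basic, we construct a large branch $(Y',T')$ with $\dim\langle Y'\cup T'\rangle<\dim\langle Y\cup T\rangle$. Repeating this proves the claim.

Let $Z$ contain one member from each line of $Y\cup T$, including the members of $T$. Proposition 7 gives $(Z_1,Z_2)$ and $T'$. Since two members of a three-member port span the third, we may number the sides so that $T\subseteq\langle Z_1\rangle$. Let $Y'$ consist of the members of $Y$ outside $\langle Z_1\rangle$. Then $Y'$ has at least $c(T')$ lines outside $\langle T'\rangle$, and

$$\langle Y'\cup T'\rangle\subseteq\langle Z_2\rangle\subsetneq\langle Z\rangle .$$

Lemma 3, applied to $X\cup T$ and $Y\cup T'\cup T$, shows that $U\cup\{h\}\cup T'$ is unimodular.

It remains to check the spans. The families $(U\setminus Y')\cup\{h\}$ and $T'$ lie in $\langle X\rangle+\langle Z_1\rangle$. Suppose $v\in\langle Z_2\rangle$ equals $v_0+v_1$, with $v_0\in\langle X\rangle$ and $v_1\in\langle Z_1\rangle$. Then $v_0\in\langle X\rangle\cap\langle Z\rangle\subseteq\langle T\rangle\subseteq\langle Z_1\rangle$. So $v\in\langle Z_1\rangle\cap\langle Z_2\rangle=\langle T'\rangle$. ∎

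Let $R(Y)$ be the set of roots $z$ with $\operatorname{Thin}(Y,z)\ne\emptyset$. The splitting in the next lemma is a signed version of one used by Fomin et al. [5].

**Lemma 9.** *Let $Y\cup T$ be unimodular and $z$ a root. Then $\operatorname{Sol}(Y,z)\neq\emptyset$ if and only if $z$ belongs to $R(Y)$ or is the sum of two roots in $R(Y)$.*

*Proof.* Under either condition $z$ is a nonnegative combination of $Y$. By Carathéodory's theorem it is a positive combination of an independent subfamily. Unimodularity makes all the coefficients equal to 1.

Conversely, let $I$ be a solution that is not thin. Then $\langle I\rangle$ contains the plane $\langle T\rangle$, and $z=z'+z''$ for two roots $z',z''$. On each member of $I$, the coefficients of $z'$ and $z''$ lie in $\{0,\pm1\}$ and add up to 1. So $I$ splits into solutions $I'$ for $z'$ and $I''$ for $z''$. Since $\langle I'\rangle\cap\langle I''\rangle=0$, neither span contains $\langle T\rangle$. Both solutions are therefore thin. ∎

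The following construction is the key step.

**Proposition 10.** *For every port $T$ and every set $R$ of roots, there is a family $G$ with at most seven members and fewer than $c(T)$ lines, such that $G\cup T$ is unimodular, $R(G)=R$, and $|\operatorname{Sol}(G,z)|\le1$ for every root $z$. Using two new coordinates, $G$ can be placed so that $\langle G\cup T\rangle$ meets the original space only in $\langle T\rangle$.*

*Proof.* If $\dim\langle T\rangle\le1$, take $G=R$. Otherwise choose points $p_1,p_2,p_3\in\langle T\rangle$ whose six differences are the roots. Let $p_v,p_w$ be the unit vectors of the new coordinates. Write $ij$ for the arc from $i$ to $j$, and identify it with $p_j-p_i$.

For any set $G$ of arcs on these five nodes, $G\cup T$ is a network family with the required span. The solutions for a root $ij$ are the directed paths from $i$ to $j$. The thin ones avoid the remaining node of $\{1,2,3\}$.

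Suppose that $R$ never contains $ij$, $jk$ and $ik$ together. Then $G=R$ works, because a direct arc and a two-arc path with the same ends never coexist.

Otherwise, number the nodes so that $R$ contains $13$, $32$ and $12$. Let $G_0=\{1v,3v,v2,v3\}$, and use this table.

| Other roots in $R$ | $G$ | Lines |
|---|---|---|
| none | $G_0$ | 3 |
| $31$ | $G_0\cup\{v1\}$ | 3 |
| $23$ | $G_0\cup\{2v\}$ | 3 |
| $21,\ 31,\ 23$ | $G_0\cup\{v1,2v\}$ | 3 |
| $21$ | $G_0\cup\{21\}$ | 4 |

In the first four rows, every path between two of the nodes $1,2,3$ has the form $i\,v\,j$, and the pairs so joined are those of $R$. In the last row the thin paths are $1v2$, $1v3$, $3v2$ and $21$. The only other paths between these nodes are $21v3$ and $3v21$.

In the remaining cases $R$ contains five roots. Renumber so that the missing one is $23$, and take

$$G=\{1v,\ vw,\ w1,\ 3v,\ v3,\ 2w,\ w2\}.$$

This family has five lines. Its paths between the nodes $1,2,3$ are $1v3$, $1vw2$, $3vw2$, $3vw1$ and $2w1$, which are thin, and $2w1v3$, which is not. ∎

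**Proposition 11.** *Let $(Y,T)$ be a large branch, let $G$ be given by Proposition 10 for $R=R(Y)$, and put $U'=(U\setminus Y)\cup G$. Then $U'\cup\{h\}$ is unimodular and has fewer lines than $U\cup\{h\}$. For $I'\in\operatorname{Sol}(U',h)$ put $J=I'\setminus G$ and $z=h-\Sigma J$, and define*

$$\operatorname{Lift}(I')=\begin{cases}\{J\}&\text{if } z=0,\\ \{J\cup I\mid I\in\operatorname{Sol}(Y,z)\}&\text{if } z\ne0 \text{ and } \langle J\rangle\cap\langle T\rangle=0,\\ \{J\cup I\mid I\in\operatorname{Thin}(Y,z)\}&\text{otherwise.}\end{cases}$$

*In the last two cases $z$ is a root. The sets $\operatorname{Lift}(I')$ are nonempty and partition $\operatorname{Sol}(U,h)$.*

*Proof.* Unimodularity follows from Lemma 3. The lines of $Y$ outside $\langle T\rangle$ are not lines of $X$. So at least $c(T)$ lines disappear, and fewer than $c(T)$ are added.

Fix any independent $J\subseteq U\setminus Y$. Put $z=h-\Sigma J$ and $W=\langle J\rangle\cap\langle T\rangle$. Call $I\subseteq Y$ a *completion* of $J$ if $J\cup I\in\operatorname{Sol}(U,h)$. If $z=0$, the only completion is empty.

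If $z\ne0$ and $I$ is a completion, then $J\cup I\cup\{h\}$ is a circuit meeting both $X$ and $Y$. By Lemma 3, $z$ is a root. For a root $z$, the completions are the $I\in\operatorname{Sol}(Y,z)$ with $\langle I\rangle\cap W=0$. There are three cases.

- If $W=0$, every member of $\operatorname{Sol}(Y,z)$ is a completion.
- If $z\in W$, there is no completion.
- If $W$ is a line not containing $z$, the completions are the thin solutions.

The same description holds with $G$ in place of $Y$. Since $R(G)=R(Y)$, Lemma 9 shows that $J$ has a completion in $G$ if and only if it has one in $Y$. By Proposition 10 it has at most one in $G$. Thus $I'\mapsto J$ is a bijection from $\operatorname{Sol}(U',h)$ onto the subfamilies $J$ that have a completion in $Y$. The set $\operatorname{Lift}(I')$ consists of exactly the completed subfamilies. ∎

## 3. Facet Generation for Totally Unimodular Matrices

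The reductions are carried out first and then undone in reverse order.

```
procedure AllSolutions(U: family; h: vector);
begin
  U[0] := U;  p := 0;
  while U[p] ∪ {h} is not basic do begin
    find a large branch (Y[p], T[p]) with
      Y[p] ∪ T[p] basic;                      (* Proposition 8 *)
    compute R(Y[p]);                          (* Proposition 5 *)
    form U[p+1] by replacing Y[p];            (* Propositions 10, 11 *)
    p := p + 1;
  end;
  for all I in Sol(U[p], h) do Expand(I, p);  (* Proposition 5 *)
end;

procedure Expand(I: family; j: level);
begin
  if j = 0 then output I
  else for all I'' in Lift(I), formed with (Y[j−1], T[j−1]), do
    Expand(I'', j − 1);
end;
```

**Proposition 12.** *If $U\cup\{h\}$ is unimodular, AllSolutions lists $\operatorname{Sol}(U,h)$ efficiently.*

*Proof.* Each reduction lowers the number of lines, so there are at most $|U|+1$ reductions. Each adds at most seven members and two coordinates. By (U1) all families can be stored with entries $0,\pm1$. To compute $R(Y)$, run at most six lists from Proposition 5 until their first output or termination. The first phase therefore takes polynomial time.

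By Proposition 11, each solution is output exactly once, and every call of Expand leads to an output. Each loop runs through a list provided by Proposition 5, and Gaussian elimination decides which list is needed. One suspended list is stored per level. Between two outputs, each level finishes at most one list and starts or advances at most one list. Both delay and space are therefore polynomial. ∎

We have reached the main result.

**Theorem 13.** *Let $E$ be any totally unimodular matrix, and let $l<u$ have rational or infinite entries. The facets of $\{Ey\mid l\le y\le u\}$, and in particular those of $\operatorname{pos}E$, can be generated deterministically, once each, with polynomial delay and in polynomial space.*

*Proof.* By Proposition 1 and the paragraph after the definition of solutions, it suffices to call AllSolutions at most $2m$ times. Apply Proposition 12. Each solution is turned into its inequality by solving $\pi E=s$. ∎

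For an uncapacitated network no reduction takes place, and the output consists of the cuts of Wallace and Wets. In general, once the reductions are fixed, each facet is assembled in exactly one way from directed paths, directed cuts with connected sides, and sets of at most ten vectors. In matroid terms, the theorem lists the directed cocircuits of any regular oriented matroid given by a totally unimodular matrix. By duality it also lists the directed circuits.

The polynomial for the reduction phase has high degree, because Proposition 7 tries all pairs of six-element sets. That phase does not depend on $b$, $d$ or $x$. As in [15], some of the resulting constraints on $x$ may be redundant even though the facets in $\beta$ are not.

## 4. Side Constraints and Side Variables

In this section $l=0$ and $u=\infty$. The matrix $E$ is rational, and it becomes a totally unimodular matrix $E_0$ when $k$ given *side rows* and $r$ given *side columns* are deleted. We write $\operatorname{poly}$ for a polynomial in the size of $E$.

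Let $L$ be the row space of $E$, and let $K=\{s\in L\mid s\ge0\}$. The facets of $\operatorname{pos}E$ correspond to the extreme rays of $K$, through $s=-\pi E$. Let $N$ be their number, or 1 if there are none.

For an extreme ray $s$, delete from $E$ the columns in the support of $s$, and let $K^s$ be the corresponding cone of the resulting matrix. On $L$, deleting these coordinates has kernel $\langle s\rangle$, and it maps the tangent cone $K+\langle s\rangle$ onto $K^s$. The extreme rays of $K^s$ thus correspond to the two-dimensional faces of $K$ containing $s$. There are at most $N$ of them.

The next lemma is an application of the reverse search of Avis and Fukuda [1]. As in Provan [8], the search moves between vertices rather than bases.

**Lemma 14.** *Let $\varphi$ be a rational linear form of polynomial size that is positive somewhere on $K$. Suppose that, for every extreme ray $s$ with $\varphi(s)>0$, the extreme rays of $K^s$ can be listed deterministically, once each, in time $\tau$ and polynomial space. Then the extreme rays of $K$ with $\varphi>0$ can be listed, once each, in time $O(N\tau)+N^2\operatorname{poly}$ and polynomial space. If $\varphi\ge0$ on $K$, the same bounds hold for listing all extreme rays of $K$.*

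*Proof.* The rays with $\varphi>0$ are the vertices of $P=\{s\in K\mid\varphi(s)=1\}$. The tangent cone of $P$ at a vertex $s$ maps isomorphically onto $K^s$. So we can list the edge directions at $s$ and follow each by a ratio test.

Take the lexicographically smallest vertex as the starting vertex. At any other vertex $s$, normalize the tangent cone by requiring the coordinates outside the support of $s$ to sum to 1. This gives a polytope. It contains a lexicographically negative vector, namely a multiple of the direction to the starting vertex. Its lexicographic minimum is therefore an edge direction whose first nonzero entry is negative. That edge is bounded and leads to a lexicographically smaller vertex, the *parent* of $s$. The parent is computed by linear programming, and the parents define a spanning tree.

Traverse this tree depth first, moving to a neighbor only when its parent is the current vertex. On returning to a vertex, restart its edge list and skip past the child just left. No stack is needed. At most $2N$ lists are started, and each has at most $N$ entries. This proves the first claim.

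Now let $\varphi\ge0$ on $K$, and let $s'$ be an extreme ray with $\varphi(s')=0$. Then $\varphi$ induces a linear form on $K^{s'}$ that is positive somewhere. A fixed linear programming rule finds an extreme ray of $K^{s'}$ on which it is positive. This selects a vertex $s$ of $P$ such that $s$ and $s'$ span a face of $K$. So $s'$ is the direction of an unbounded edge of $P$ at $s$. Conversely, every unbounded edge direction is an extreme ray with $\varphi=0$. Output such a direction only at its selected vertex, and not while skipping entries. ∎

**Theorem 15.** *Fix $k$ and $r$. Let $E$ be rational and totally unimodular apart from $k$ given rows and $r$ given columns. Assume that $-w\notin\operatorname{pos}E$ for every side column $w$. Then the facets of $\operatorname{pos}E$ can be generated, once each, in time $N^{k+r+1}\operatorname{poly}$ and in polynomial space.*

*Proof.* We use induction on $k+r$. The case $k=r=0$ is Theorem 13. Deleting columns preserves the assumption on the side columns.

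Suppose $r\ge1$. Let $\varphi$ be the sum of the side coordinates, so that $\varphi\ge0$ on $K$. By the assumption and Farkas' lemma, $\varphi$ is positive somewhere on $K$. If $\varphi(s)>0$, the matrix defining $K^s$ has at most $r-1$ side columns. By induction, Lemma 14 applies with $\tau=N^{k+r}\operatorname{poly}$, and it lists all extreme rays.

Suppose $r=0$ and $k\ge1$. Let $L_0$ be the row space of $E_0$. We may drop side rows that depend on the other rows, and so assume $\dim L=\dim L_0+k$. Choose forms $\varphi_1,\dots,\varphi_k$ whose common kernel in $L$ is $L_0$.

Let $s\notin L_0$ be an extreme ray. Deleting the columns in its support lowers $\dim L$ by one and leaves $\dim L_0$ unchanged. Thus $K^s$ is defined by a matrix with only $k-1$ nonredundant side rows. Apply Lemma 14, with $\tau=N^k\operatorname{poly}$, to each form $\pm\varphi_i$ that is positive somewhere on $K$. Output a ray only for the first $i$ with $\varphi_i(s)\neq0$. This lists the extreme rays outside $L_0$.

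The remaining extreme rays of $K$ are extreme in $K_0=K\cap L_0$. List the extreme rays of $K_0$ by Theorem 13, and retain those that are extreme in $K$. To bound this work, let $s$ be extreme in $K_0$. The smallest face of $K$ containing $s$ spans the space of vectors in $L$ supported within the support of $s$. This space meets $L_0$ in $\langle s\rangle$, so it has dimension at most $k+1$. By Carathéodory's theorem, the support of $s$ is a union of the supports of at most $k+1$ extreme rays of $K$. Distinct extreme rays of $K_0$ have distinct supports, so there are at most $N^{k+1}$ of them.

Every subproblem is defined by a submatrix of $E$, and the nesting depth is at most $k+r$. The space used is therefore polynomial. ∎

The assumption on side columns is vacuous when $r=0$. It also holds when $\operatorname{pos}E$ contains no line and the side columns are nonzero.

**Corollary 16.** *Let $E$ satisfy the assumptions of Theorem 15. Let the costs $d$ be rational and nonrandom, with $Q>-\infty$. If the epigraph of $Q$ has $N$ facets, they can all be generated in time $N^{k+r+2}$ times a polynomial in the size of $(E,d)$, and in polynomial space.*

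*Proof.* The epigraph is $\operatorname{pos}\begin{pmatrix}E&0\\ d&1\end{pmatrix}$. This matrix has one more side row and the same number of side columns. The assumption on side columns follows by projecting out the last coordinate. ∎

These facets are the irredundant feasibility and optimality cuts, expressed in $\beta$. We do not obtain polynomial delay when side rows or side columns are present. Nor do we know whether the assumption on side columns can be dropped; it excludes, for example, side variables that are unrestricted in sign.

## Appendix A

This example shows why the choice of network in Proposition 10 matters. Let $Y=\{1v,3v,v2,v3\}$, with the port on the nodes $1,2,3$. Then $R(Y)=\{12,13,32\}$, and there is exactly one path from 1 to 2.

The obvious replacement consists of the three arcs $12$, $13$ and $32$. It has a second path, through node 3. This path has no counterpart in $Y$, since the routes $1v3$ and $3v2$ share the node $v$. Now join $n$ copies of $Y$ in series, identifying node 2 of each copy with node 1 of the next. The result has one path from end to end, while the obvious replacement has $2^n$. All but one of them would be generated and then discarded. The networks of Proposition 10 avoid this because they offer at most one path for each root.
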